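# The growth rates of distinct counts compatible with a Dirichlet or Pitman–Yor sketch of fixed width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric methods estimate the missing mass and the number $K_n$ of distinct symbols from the bucket counts of a hashed sample, using a prior fitted to those same counts. We ask what the distribution of the counts implies about these quantities. Fix the number $J\ge2$ of buckets and assume uniform hashing. Consider all species sampling priors under which the sketch has exactly the same law, for every sample size $n$, as under a Pitman–Yor prior with parameters $(\alpha,\theta)$. We prove that each of them satisfies $\liminf_n K_n/\log n\ge\gamma_*=a/\log\{J/(J-1)\}$ almost surely, where $a=\theta/J$ if $\alpha=0$ and $a=\theta+(J-1)\alpha$ if $\alpha>0$. This bound is sharp: for every $\gamma\ge\gamma_*$, the class contains a prior with $K_n\sim\gamma\log n$. It also contains priors with power-law growth of any exponent in $(0,1)$, and priors whose missing mass vanishes arbitrarily slowly. Thus, when the sketch is exactly Dirichlet-multinomial and $\theta$ is known, the estimator of Favaro and Sesia asymptotically overestimates $K_n$ by at most the factor $J\log\{J/(J-1)\}$, but it can underestimate $K_n$ by a factor $n^{1-o(1)}$.

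***Keywords:*** Bayesian nonparametrics; Dirichlet process; distinct counts; identifiability; missing mass; Pitman–Yor process; random colouring; sketch.

## 1 Introduction

### 1.1 Missing mass and distinct counts from sketched data

Two basic summaries of a sample from a discrete distribution $P=\sum_iP_i\delta_{S_i}$ are the number of distinct symbols and the missing mass (Good, 1953). If $N_{i,n}$ is the frequency of $S_i$ among the first $n$ observations, they are
$$
K_n=\sum_i I(N_{i,n}>0),\qquad \mathfrak p_{0,n}=\sum_iP_i\,I(N_{i,n}=0).
$$
Favaro and Sesia (2022) posed the problem of estimating them when each symbol is hashed into one of $J$ buckets and only the bucket counts are kept. They derived Bayesian nonparametric (BNP) estimators under the Dirichlet process (DP) and Pitman–Yor process (PYP) priors. Related methods for frequency queries are due to Cai et al. (2018) and Dolera et al. (2023). Beraha et al. (2024, 2025) treat wider classes of priors, and the second of these papers includes a worst-case analysis of linear frequency estimators.

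These estimates depend heavily on the tail of the prior. The count $K_n$ grows logarithmically under the DP and polynomially under a PYP with positive discount, and Favaro and Sesia observed that their DP estimates fall short on power-law data. Because the sample is discarded, they choose the parameters by fitting the distribution of the sketch. One may hope that richer priors, better fitting algorithms or goodness-of-fit checks would reveal the right tail. We study the limit of all such improvements, by asking what follows when the distribution of the sketch is fitted perfectly.

### 1.2 Random colourings of random partitions

Hashing gives an independent uniform colour to each block of the partition induced by the sample. With two colours, much information can be lost. Lévy's (1939) laws for the occupation times of Brownian motion and of the Brownian bridge show that a PYP with discount $1/2$ can have the same two-bucket sketch as a DP; see Pitman (2018). Steif and Tykesson (2019) proved that every symmetric exchangeable binary sequence is a fair colouring of an exchangeable partition, and that this representation is far from unique.

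Other colourings are more rigid. Pitman (2018) showed that the laws of all random means together determine the partition. Björnberg et al. (2020) asked what a single colouring reveals. Within stick-breaking models with i.i.d. proportions, they showed that a biased two-colouring determines the partition, whereas a fair one does not. A sketch with $J\ge3$ contains a biased two-colouring, so it falls on the rigid side of this dichotomy.

These works concern whether the partition is unique. We are not aware of a result that determines which growth rates of $K_n$ are compatible with a given DP or PYP colouring, even for $J=2$.

### 1.3 Our contributions

Fix $J\ge2$, $\alpha\in[0,1)$ and $\theta>-\alpha$, and define
$$
a=\begin{cases}\theta/J,&\alpha=0,\\ \theta+(J-1)\alpha,&\alpha>0,\end{cases}
\qquad\qquad
\gamma_*=\frac{a}{\log\{J/(J-1)\}}. \tag{1}
$$
We consider the species sampling priors whose sketches, under uniform hashing into $J$ buckets, have the same law as under $\mathrm{PYP}(\alpha,\theta)$ for all $n$. Our first result is that all of them satisfy $K_n\ge(\gamma_*-o(1))\log n$ almost surely.

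Our main result is a converse. Take any probability sequence that satisfies a summability condition, which holds for all power laws and for geometric sequences down to the threshold $\gamma_*$. We construct a prior in the class whose masses follow that sequence, up to bounded random factors and finitely many exceptions. The sketch laws agree exactly, and the prescribed tail occurs with probability one.

For every fixed width, then, a Dirichlet-multinomial sketch can come from a power-law prior of any exponent, and a Pitman–Yor sketch can come from a prior with logarithmically many distinct symbols. For the DP estimator of $K_n$ with the true $\theta$, we obtain a sharp one-sided guarantee. With 128 buckets its asymptotic overestimation is below $0.4\%$ throughout the class, while its underestimation is unbounded.

### 1.4 Organization of the paper

Section 2 recalls the model. Section 3 states the lower bound, the construction and their consequences for estimation. Section 4 gives examples, and Section 5 discusses limitations and open questions. The proofs are in the appendices.

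## 2 Review of BNP models for sketched data

### 2.1 Species sampling priors and hashing

By a *prior* $\Pi$ we mean the law of a finite or countable collection of positive masses $(P_i)$ with sum one. The masses are attached to symbols $S_i$, which are independent of them and i.i.d. from a non-atomic distribution $\nu$. Write $[J]=\{1,\dots,J\}$. The model is
$$
(P_i)\sim\Pi,\qquad X_1,X_2,\ldots\mid P\overset{\text{iid}}{\sim}P=\sum_iP_i\delta_{S_i},\qquad C_{j,n}=\sum_{m=1}^nI(h(X_m)=j),\quad j\in[J].
$$
As in Favaro and Sesia (2022), the hash function $h$ is independent of the data and is *uniform*, meaning that $\nu(h^{-1}(j))=1/J$ for each $j$. The variables $H_i=h(S_i)$ are then i.i.d. uniform on $[J]$, and they are independent of $(P_i)$ and of $h$. In particular, it makes no difference whether $h$ is known.

The *bucket masses* are $W_j=\sum_iP_i\,I(H_i=j)$. Given $\mathbf W=(W_1,\dots,W_J)$, the hashed observations are i.i.d. with law $\mathbf W$, and the sketch $\mathbf C_n=(C_{1,n},\dots,C_{J,n})$ satisfies $\mathbf C_n/n\to\mathbf W$. Hence two priors give the same law to $\mathbf C_n$ for every $n$ if and only if they give the same law to $\mathbf W$. In that case the whole stream $(h(X_m))_{m\ge1}$ has the same law under both.

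### 2.2 The DP and PYP priors

We use two standard descriptions of the masses. In both, $T$ is the sum of the points $x_i$ of a Poisson process on $(0,\infty)$.

* If the intensity is $\theta e^{-x}/x$, then $(x_i/T)$ has the law $\mathrm{DP}(\theta)=\mathrm{PYP}(0,\theta)$ and is independent of $T\sim\mathrm{Gamma}(\theta,1)$ (Ferguson, 1973).
* If the intensity is $x^{-1-\alpha}$ with $\alpha\in(0,1)$, then $T$ is positive stable and $\mathbb E[T^{-\theta}]<\infty$ for $\theta>-\alpha$. After the change of measure with density $T^{-\theta}/\mathbb E[T^{-\theta}]$, the collection $(x_i/T)$ has the law $\mathrm{PYP}(\alpha,\theta)$ (Pitman and Yor, 1997).

Under the DP, $\mathbf W$ is $\mathrm{Dirichlet}(\theta/J,\dots,\theta/J)$ and $\mathbf C_n$ is Dirichlet-multinomial. The posterior mean of $K_n$ in Theorem 1 of Favaro and Sesia (2022) can be written as
$$
\tilde{\mathfrak k}_n=\sum_{j=1}^J\sum_{i=0}^{C_{j,n}-1}\frac{\theta/J}{\theta/J+i}. \tag{2}
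$$

## 3 Tail behaviour of priors with a given sketch distribution

Let $\mathcal E_J(\alpha,\theta)$ be the class of priors under which $\mathbf W$ has the same law as under $\mathrm{PYP}(\alpha,\theta)$. All members of this class have the same marginal likelihood for every sketch, so no test based on the hashed stream can distinguish them. Throughout, $\rho=1-1/J$.

### 3.1 A lower bound for distinct counts

**Theorem 1.** *Under every $\Pi\in\mathcal E_J(\alpha,\theta)$,*
$$
\liminf_{n\to\infty}\frac{K_n}{\log n}\ge\gamma_*\qquad\text{almost surely.}
$$
*If $\alpha=0$, put $c_J=1/[J\log\{J/(J-1)\}]$, and let $\bar k_n=\sum_{i=0}^{n-1}\theta/(\theta+i)$ be the mean of $K_n$ under the DP. Then, for all $n\ge1$ and $x\ge0$,*
$$
\Pr[K_n\le c_J\bar k_n-x]\le\rho^{\,x}. \tag{3}
$$

The proof is in Appendix C.1. A sample with few distinct symbols leaves a bucket empty with appreciable probability, and the law of the sketch limits how often this can happen. The cumulative missing mass $\sum_{m<n}\mathfrak p_{0,m}$ is asymptotically equivalent to $K_n$ (Appendix A), so it obeys the same asymptotic bound.

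The constant $\gamma_*$ is discontinuous at $\alpha=0$. Informally, under the DP a single bucket can be nearly empty on its own. Under a PYP with $\alpha>0$, the likeliest way for exactly one bucket to be nearly empty is for all but $J-1$ of the masses to be small.

### 3.2 Priors with a prescribed tail

For a summable sequence $q=(q_i)_{i\ge1}$ of positive numbers, let $t_i(q)=\sum_{l\ge i}q_l$. We call $q$ *admissible* if
$$
\sum_{i\ge1}\rho^{\,i}\,q_i^{-a}\left(\frac{t_i(q)}{q_i}\right)^{k}<\infty\qquad\text{for every }k\ge1. \tag{4}
$$
Any summable sequence bounded below by a multiple of a negative power of $i$ is admissible. The geometric sequence $e^{-i/\gamma}$ is admissible exactly when $\gamma>\gamma_*$. Admissibility is preserved by rescaling and by prepending finitely many terms.

Fix a $C^\infty$ probability density $g$ on $\mathbb R$ supported in $[1,2]$.

**Theorem 2.** *Let $p$ be an admissible probability sequence. There is a prior in $\mathcal E_J(\alpha,\theta)$ whose masses can be realized as an almost surely finite collection together with*
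$$
Vp_1U_1,\quad Vp_2U_2,\quad Vp_3U_3,\ \ldots
$$
*Here $V$ is a positive random variable, and the law of $(U_i)_{i\ge1}$ is absolutely continuous with respect to that of an i.i.d. sequence with density $g$.*

The proof is in Appendix C.2 and combines two facts from Appendix B. First, replacing the small masses of the PYP by the desired tail changes the density of the bucket masses only slightly, even in a norm that weights the boundary heavily. This is where (4) is used. Second, any symmetric perturbation that is small in this norm can be produced exactly by a bounded reweighting of the PYP. This is where the value of $a$ is used.

We replace the tail on one half of the prior and cancel the error by reweighting the next quarter. We then replace the tail on that quarter, cancel the new error with the next eighth, and so on. In the limit the whole prior has the new tail and no error remains.

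**Corollary 3.** *The following hold for every $J\ge2$, $\alpha\in[0,1)$ and $\theta>-\alpha$, with all limits almost sure.*

1. *For $\gamma\in[0,\infty)$, some prior in $\mathcal E_J(\alpha,\theta)$ satisfies $K_n/\log n\to\gamma$ if and only if $\gamma\ge\gamma_*$.*
2. *For each $\beta\in(0,1)$, some prior in $\mathcal E_J(\alpha,\theta)$ satisfies $n^{-\beta}K_n\to Z$ and $n^{1-\beta}\mathfrak p_{0,n}\to\beta Z$, for a random variable $Z\in(0,\infty)$.*
3. *For each positive sequence $\delta_n\to0$, some prior in $\mathcal E_J(\alpha,\theta)$ satisfies $\mathfrak p_{0,n}/\delta_n\to\infty$ and $K_n/(n\delta_n)\to\infty$.*

The proof is in Appendix C.3. Every discrete distribution satisfies $\mathfrak p_{0,n}\to0$ and $K_n/n\to0$. By part 3, knowing the law of the sketch adds no rate to either statement.

### 3.3 Consequences for estimation

**Corollary 4.**

1. *Under every prior in $\mathcal E_J(0,\theta)$, the estimator (2) with this value of $\theta$ satisfies*
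$$
\limsup_{n\to\infty}\frac{\tilde{\mathfrak k}_n}{K_n}\le J\log\frac{J}{J-1}\qquad\text{almost surely.}
$$
*Under one prior in the class the ratio converges to this bound. Under another it equals $n^{-1+o(1)}$.*

2. *There are $\Pi_0,\Pi_1\in\mathcal E_J(\alpha,\theta)$ with the following property. For every $\delta>0$ and all positive estimators $\hat K_n$ based on $h$ and the hashed stream,*
$$
\liminf_{n\to\infty}\ \max_{\Pi\in\{\Pi_0,\Pi_1\}}\ \Pr\nolimits_\Pi\left[\max\left\{\frac{\hat K_n}{K_n},\frac{K_n}{\hat K_n}\right\}\ge n^{1/2-\delta}\right]\ge\frac12 .
$$
*The same holds for the estimation of $\mathfrak p_{0,n}$.*

The proof is in Appendix C.4. Part 1 says that $c_J\tilde{\mathfrak k}_n$ is an asymptotic lower bound for $K_n$ under an assumption on the observable sketch alone, and that $c_J$ cannot be increased. The exponent $1/2$ in part 2 is optimal for $K_n$, because the constant estimate $\sqrt n$ is always within a factor $\sqrt n$.

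## 4 Examples

**Two buckets.** Under $\mathrm{PYP}(1/2,\theta)$ and under $\mathrm{DP}(2\theta+1)$, the mass $W_1$ is $\mathrm{Beta}(\theta+1/2,\theta+1/2)$; see Pitman (2018). The two branches of (1) must therefore agree, and both give $a=\theta+1/2$. For $\mathrm{DP}(2)$, the variable $W_1$ is uniform and $\gamma_*=1/\log2$. Here the bound is attained by the deterministic masses $2^{-i}$, for which the hash values supply the binary digits of $W_1$.

**128 buckets.** At the width used in the simulations of Favaro and Sesia (2022), $c_J\approx0.9961$. A Dirichlet-multinomial sketch with $\theta=100$ is compatible with $K_n\sim99.7\log n$ and with $K_n\sim Zn^{0.99}$. It is not compatible with $K_n\sim99.5\log n$.

**Several hash functions.** Consider a count-min sketch (Cormode and Muthukrishnan, 2005) with $d$ hash functions that are jointly uniform on $[J]^d$. It is a function of a single sketch of width $J^d$. Applying Corollary 3 at that width shows that parts 2 and 3 remain true when the priors must match the law of the entire count-min sketch, for any fixed depth $d$.

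## 5 Discussion

At fixed width, the law of a DP or PYP sketch forces a logarithmic number of distinct symbols, with the constant (1), and it leaves the power-law exponent completely free. An exponent inferred from such a sketch therefore rests on the chosen family of priors. Once the family includes all species sampling priors, even a perfect fit cannot validate it.

Our construction has two limitations. It is an infinite iteration, so it does not give a prior in closed form. It also gives no control on the scale $V$ or on the number of exceptional masses, so the sample size at which the new tail takes over may be very large. Apart from (3), our bounds on $K_n$ are asymptotic, and they do not cover widths that grow with $n$.

It would be useful to know how early a prior in $\mathcal E_J(\alpha,\theta)$ can depart substantially from the PYP. The sharp logarithmic constant for $d\ge2$ hash functions is also left open. Our results place it between the values of $\gamma_*$ at widths $J$ and $J^d$.

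## Appendix A. Two facts about occupancy counts

Given $P$ and $X_1,\dots,X_m$, the probability that $X_{m+1}$ is new equals $\mathfrak p_{0,m}$. Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Section 12.15) therefore gives
$$
K_n\sim\sum_{m=0}^{n-1}\mathfrak p_{0,m}\qquad\text{almost surely on }\{K_n\to\infty\}. \tag{5}
$$

We also use a theorem of Karlin (1967); see Gnedin et al. (2007). If a fixed distribution satisfies $\#\{i:P_i\ge x\}\sim Lx^{-\beta}$ as $x\downarrow0$, with $L>0$ and $\beta\in(0,1)$, then
$$
K_n\sim L\,\Gamma(1-\beta)\,n^\beta\qquad\text{almost surely.} \tag{6}
$$

## Appendix B. Unnormalized masses and their sketches

### B.1 Notation and a reference measure

A *configuration* is a finite or countable multiset $x=\{x_i\}$ of positive numbers with finite sum $T(x)$. Its bucket vector $\mathbf Y$ has coordinates $Y_j=\sum_ix_iI(H_i=j)$, with $H_i$ i.i.d. uniform on $[J]$. For a measure $\mu$ on configurations, let $\mathsf S\mu$ be the induced measure of $\mathbf Y$ on $\mathbb R_+^J$. This measure is symmetric in the coordinates.

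Write $\mu\oplus\mu'$ for the image of $\mu\times\mu'$ under union of multisets. Then
$$
\mathsf S(\mu\oplus\mu')=\mathsf S\mu*\mathsf S\mu'.
$$
For a function $\varphi$ on $(0,\infty)^k$, let $[\varphi]$ be the image of $\varphi(x)\,dx$ on configurations with $k$ points. For $k=0$, it is a multiple of the point mass at the empty configuration. Let $\mathrm{Poi}(\ell)$ be the law of the Poisson process with intensity $\ell$. If $\ell$ is integrable, then
$$
\mathrm{Poi}(\ell)=e^{-\int\ell}\sum_{k\ge0}\frac{[\ell^{\otimes k}]}{k!}. \tag{7}
$$
We identify absolutely continuous measures on $\mathbb R_+^J$ with their densities. The operator $\mathrm{Sym}$ averages over permutations of the coordinates.

Fix an integer $M>a$, with $M\ge J+\theta/\alpha$ if $\alpha>0$, and put $D=J(M+4)$. Unless stated otherwise, constants $C$ depend only on $J,\alpha,\theta,M$ and $g$. Let $U$ have density $g$, and for $b>0$ define
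$$
\ell_b(x)=x^{-1-\alpha}\,\frac{\mathbb E[U^\alpha I(U\ge x/b)]}{\mathbb E[U^\alpha]}.
$$
This function is continuous in $x$ and nondecreasing in $b$. It equals $x^{-1-\alpha}$ for $x\le b$ and vanishes for $x\ge2b$. For $\alpha>0$, put
$$
\lambda_b=\int_0^\infty\{x^{-1-\alpha}-\ell_b(x)\}\,dx=\lambda_1b^{-\alpha}.
$$
Our reference measure is the $\sigma$-finite measure
$$
\mathsf B=\int\mathrm{Poi}(c\,\ell_D)\,\omega(dc),\qquad
\omega(dc)=\begin{cases}\delta_\theta(dc),&\alpha=0,\\ c^{\theta/\alpha-1}e^{-c\lambda_D}\,dc,&\alpha>0.\end{cases}
$$
Mixing over the intensity in this way is a variant of the subordinator representation of Pitman and Yor (1997).

**Lemma 5.** *The event $\{1/2\le T\le1\}$ has finite positive $\mathsf B$-measure. Conditionally on it, $x/T$ has the law $\mathrm{PYP}(\alpha,\theta)$.*

*Proof.* Let $\alpha=0$. On $(0,1]$, the ratio of the intensities $\theta\ell_D$ and $\theta e^{-x}/x$ is $e^x$, and their difference is integrable. Both are integrable on $(1,\infty)$. So on $\{T\le1\}$ the first Poisson law has a density proportional to $e^T$ with respect to the second. The claim follows from the independence of $T$ and $x/T$ in Section 2.2.

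Let $\alpha>0$. The intensity $x^{-1-\alpha}-\ell_D$ vanishes on $(0,1]$, so $e^{-c\lambda_D}\mathrm{Poi}(c\ell_D)=\mathrm{Poi}(cx^{-1-\alpha})$ on $\{T\le1\}$. The latter process is $c^{1/\alpha}$ times the process with $c=1$, whose sum we call $T_1$. Finally,
$$
\int_0^\infty c^{\theta/\alpha-1}I(1/2\le c^{1/\alpha}T_1\le1)\,dc=\alpha\,T_1^{-\theta}\int_{1/2}^1t^{\theta-1}dt ,
$$
which gives the change of measure in Section 2.2. ∎

### B.2 Elementary laws

An *elementary law* is the law of $\{q_iU_i\}_{i\ge1}$, where $q$ is a deterministic admissible sequence and the $U_i$ are independent. The $U_i$ must have $C^\infty$ densities supported in $[1,2]$, all but finitely many of them equal to $g$.

Let $\mathcal C$ be the class of mixtures $\int\mathsf E_u\,\xi(du)$, where $\xi$ is a $\sigma$-finite measure on some parameter space and $\mathsf E_u$ is an elementary law whose parameters depend measurably on $u$. This class is closed under countable sums with nonnegative coefficients.

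**Lemma 6.** *Let $b>0$. For $k\ge0$, let $\varphi_k(c,x)$ be finite, nonnegative and measurable, and for each $c$ continuous at almost every $x\in(0,\infty)^k$. Then*
$$
\int\sum_{k\ge0}[\varphi_k(c,\cdot)]\oplus\mathrm{Poi}(c\,\ell_b)\ \omega(dc)\in\mathcal C .
$$
*In particular, $\mathsf B\in\mathcal C$.*

*Proof.* Let $q_1>q_2>\cdots$ be the points of a Poisson process with intensity $cq^{-1-\alpha}I(q\le b)/\mathbb E[U^\alpha]$. Let $U_i$ be i.i.d. with density $g$. By the mapping theorem, $\{q_iU_i\}$ has the law $\mathrm{Poi}(c\ell_b)$.

The sequence $q$ is almost surely admissible. If $\alpha>0$, this holds because $i^{1/\alpha}q_i$ has a positive finite limit. If $\alpha=0$, then $c=\theta$ and $\log q_i=-i/\theta+o(i)$. The terms of (4) are then $(\rho e^{1/J})^ie^{o(i)}$, and $\rho e^{1/J}<1$.

It remains to decompose $\varphi_k(c,\cdot)$. Its essential infima over dyadic cubes define step functions that increase to it almost everywhere. So it is almost everywhere a countable sum of indicators of open cubes, with nonnegative coefficients that are measurable in $c$. By a partition of unity, the indicator of an open interval in $(0,\infty)$ is a countable sum of nonnegative $C^\infty$ functions, each supported in an interval of the form $[z,2z]$. Thus $[\varphi_k(c,\cdot)]$ is a countable mixture of laws of $k$ independent points of the required form. Prepending these points preserves admissibility. ∎

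### B.3 Replacing the tail

For $\varepsilon\in\{1/2,1/4,\dots\}^J$, let $I_\varepsilon=\prod_j[\varepsilon_j,4\varepsilon_j]$ and $\Omega_\varepsilon=\prod_j\varepsilon_j^{-a}$. Define
$$
|f|_\varepsilon=\max_{\kappa\in\{0,\dots,M\}^J}\ \sup_{I_\varepsilon}|\partial^\kappa f|\prod_j\varepsilon_j^{1+\kappa_j},\qquad
\|f\|=\sum_\varepsilon\Omega_\varepsilon|f|_\varepsilon .
$$
Let $\mathcal X$ be the separable Banach space of functions on $(0,2]^J$ for which these derivatives are continuous and $\|f\|<\infty$. We have $\int|f|\le3^J\|f\|$. The norm of a product $\prod_jf_j(y_j)$ is the product of the corresponding one-dimensional norms.

Fix the sequence $p$ of Theorem 2. Given an elementary law $\mathsf E$ with sequence $q$, let $\mathsf E^{(m)}$ be the elementary law with sequence
$$
q^{(m)}=(q_1,\dots,q_m,\ q_mp_1,\ q_mp_2,\dots).
$$
It keeps the densities of $U_1,\dots,U_m$ and uses $g$ for all later indices.

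**Lemma 7.** *On $(0,2]^J$, the measures $\mathsf{SE}$ and $\mathsf{SE}^{(m)}$ have densities in $\mathcal X$, and $\|\mathsf{SE}-\mathsf{SE}^{(m)}\|\to0$ as $m\to\infty$.*

*Proof.* Here constants may also depend on $\mathsf E$, but not on $m$. Let $\tau_j=\min\{i:H_i=j\}$. Since $1-k/J\le\rho^k$,
$$
\Pr[\tau_j=i_j\text{ for all }j]\le\prod_{i\ge1}\Big(1-\frac{\#\{j:i_j>i\}}J\Big)\le\prod_j\rho^{\,i_j-1}. \tag{8}
$$
Condition on all the $H_i$, and on the $U_i$ with $i\notin\{\tau_1,\dots,\tau_J\}$. The conditional density $F$ of $\mathbf Y$ is a product. Its $j$th factor is the density of $s+q_iU_i$, where $i=\tau_j$ and $0\le s\le2t_{i+1}(q)$.

This factor is supported in $[z,2z]$, with $z=s+q_i\in[q_i,2t_i(q)]$. Its support meets $[\varepsilon,4\varepsilon]$ only if $z/4\le\varepsilon\le2z$, which allows at most four dyadic values. Its derivative of order $\kappa\le M$ is bounded by $Cq_i^{-1-\kappa}$. Its norm is therefore at most $Cb_i(q)$, where
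$$
b_i(q)=q_i^{-a}\{t_i(q)/q_i\}^{M+1}.
$$
By (8), for every $N\ge0$,
$$
\mathbb E\big[\|F\|\,I(\max_j\tau_j>N)\big]\le C\Big(\sum_{i>N}\rho^ib_i(q)\Big)\Big(\sum_{i\ge1}\rho^ib_i(q)\Big)^{J-1}. \tag{9}
$$
Taking $N=0$ shows that $\mathsf{SE}=\mathbb E[F]\in\mathcal X$. The same argument applies to $\mathsf E^{(m)}$ and its conditional density $F_m$.

For $i\le m$ we have $t_i(q^{(m)})\le2t_i(q)$, so $b_i(q^{(m)})\le2^{M+1}b_i(q)$. For the remaining indices, admissibility of $p$ and $q$ gives
$$
\sum_{i>m}\rho^ib_i(q^{(m)})=\rho^mq_m^{-a}\sum_{l\ge1}\rho^lb_l(p)\longrightarrow0 .
$$
Hence (9) yields
$$
\lim_{N\to\infty}\limsup_{m\to\infty}\mathbb E\big[(\|F\|+\|F_m\|)\,I(\max_j\tau_j>N)\big]=0. \tag{10}
$$

For large $m$, we can construct $F$ and $F_m$ from the same variables $H_i$ and $U_i$. Suppose that $\max_j\tau_j\le N\le m$. Then $F$ and $F_m$ are translates, by nonnegative vectors, of the same member of a finite family in $C_c^\infty((0,\infty)^J)$ that depends only on $\mathsf E$ and $N$. Only finitely many boxes $I_\varepsilon$ meet such translates. The two translation vectors differ by at most $2\{t_{m+1}(q)+q_m\}$ in each coordinate, so
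$$
\|F-F_m\|\le C_N\{t_{m+1}(q)+q_m\}\longrightarrow0
$$
on this event. Together with (10), this proves the lemma. ∎

### B.4 Cancelling the error

We first write a symmetric density as the sketch of a signed measure on configurations with at most $J$ points. The identity is the classical expansion of monomial symmetric functions in power sums (Doubilet, 1972).

Let $R$ be continuous with compact support in $(0,\infty)^J$. For a partition $\pi$ of $[J]$, let $R_\pi$ be the density of the block sums $(\sum_{j\in A}y_j)_{A\in\pi}$ under the signed measure $R(y)\,dy$. It is continuous and compactly supported. Define
$$
\mathsf LR=\frac1{J!}\sum_\pi\mathfrak m(\pi)J^{|\pi|}[R_\pi],\qquad \mathfrak m(\pi)=\prod_{A\in\pi}(-1)^{|A|-1}(|A|-1)! .
$$
Grouping partitions by their number of blocks, we write $\mathsf LR=\sum_{k=1}^J[r_k]$.

**Lemma 8.** $\mathsf{SL}R=\mathrm{Sym}\,R$.

*Proof.* Fix $y$, and let $e_1,\dots,e_J$ be the standard basis. The sketch law of the block sums of $y$, multiplied by $J^{|\pi|}$, is the sum of the point masses at $\sum_jy_je_{\phi(j)}$ over all maps $\phi:[J]\to[J]$ that are constant on the blocks of $\pi$.

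The number $\mathfrak m(\pi)$ is the sum of the signs of the permutations whose cycles form $\pi$. So the total coefficient of a given $\phi$ is $1/J!$ times the sum of the signs of all permutations that preserve each fibre of $\phi$. That sum is one if $\phi$ is a bijection and zero otherwise. Integrating against $R$ proves the claim. ∎

The next lemma is the main estimate. It produces a signed measure with a prescribed sketch that is dominated by the reference measure.

**Lemma 9.** *There is a constant $C_1$ with the following property. Let $f$ be supported in $I_\varepsilon$, with $\partial^\kappa f$ continuous on $\mathbb R^J$ for $\kappa\in\{0,\dots,M\}^J$, and with $|f|_\varepsilon\le1$. Then there is a finite signed measure $\sigma$ on configurations such that*
$$
\mathsf S\sigma=\mathrm{Sym}\,f\ \text{ on }[0,1]^J,\qquad C_1\Omega_\varepsilon\mathsf B+\sigma\in\mathcal C,\qquad C_1\Omega_\varepsilon\mathsf B-\sigma\in\mathcal C .
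$$

*Proof.* Put $\eta=\min_j\varepsilon_j$. In both cases we split $\ell_D=\ell'+\ell''$ with $\ell'$ integrable. We deconvolve $f$ by the contribution of $\ell''$, apply Lemma 8, and dominate the result using the points of $\ell'$.

**Case $\alpha=0$.** Define
$$
w_j(x)=\varepsilon_j^a\,x^{-1-a}I(x\ge\varepsilon_j),\qquad w=\frac1J\sum_jw_j .
$$
Then $w(x)\le1/x$ and $\int w_j=\int w=1/a$. If $\varepsilon_i\le\varepsilon_j$, the convolution $w_i*w_j$ vanishes below $\varepsilon_j$. At any other point $x$, one of the two arguments in the convolution is at least $x/2$, so
$$
(w_i*w_j)(x)\le\frac{2^{1+a}}a(\varepsilon_i^a+\varepsilon_j^a)\,x^{-1-a}\le\frac{2^{2+a}}a\,w_j(x).
$$
Consequently, uniformly in $\varepsilon$,
$$
w*w\le Cw. \tag{11}
$$
Set $\ell'(x)=w(x)I(x\le D)$ and $\ell''=\ell_D-\ell'\ge0$. Let $Q'=\mathsf S\,\mathrm{Poi}(\theta\ell')$ and $Q''=\mathsf S\,\mathrm{Poi}(\theta\ell'')$.

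Under $Q'*Q''$ the coordinates are independent, and each is the sum of a Poisson process with intensity $a\ell_D$. By the comparison with the gamma process in Lemma 5, the density of $Q'*Q''$ on $[0,1]^J$ is $c_0\prod_jy_j^{a-1}/\Gamma(a)$, for a constant $c_0>0$ independent of $\varepsilon$. We invert this kernel with a Riemann–Liouville derivative:
$$
R_0=c_0^{-1}\,(\partial_1^M\cdots\partial_J^Mf)*\prod_j\frac{y_j^{M-a-1}I(y_j>0)}{\Gamma(M-a)} .
$$
The function $R_0$ is continuous, and the beta integral gives $R_0*Q'*Q''=f$ on $[0,1]^J$.

We bound $R_0(y)$ coordinate by coordinate. It vanishes if $y_j<\varepsilon_j$ for some $j$. A coordinate with $\varepsilon_j\le y_j\le8\varepsilon_j$ contributes a factor at most $C\varepsilon_j^{-1-M}\varepsilon_j^{M-a}\le Cy_j^{-1-a}$. In a coordinate with $y_j>8\varepsilon_j$, integrating by parts $M$ times gives the same bound. Thus
$$
|R_0(y)|\le C\,\Omega_\varepsilon\prod_jw(y_j).
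$$
The measure $Q'$ is a product of compound Poisson laws. By (11), each factor is at most $\delta_0+\sum_{k\ge1}a^kw^{*k}/k!\le\delta_0+Cw$.

Let $\chi:\mathbb R_+^J\to[0,1]$ be continuous, equal to one on $[0,1]^J$ and zero outside $[0,2]^J$. Put $R=\chi\cdot(R_0*Q')$. Then $R$ is continuous with compact support in $(0,\infty)^J$, it satisfies $R*Q''=f$ on $[0,1]^J$, and (11) gives $|R(y)|\le C\Omega_\varepsilon\prod_jw(y_j)$. Block sums on the support of $R$ are at most $2J\le D$. A further use of (11) shows that the densities of $\mathsf LR$ satisfy
$$
|r_k|\le C\,\Omega_\varepsilon\,(\ell')^{\otimes k},\qquad 1\le k\le J. \tag{12}
$$

Define $\sigma=\mathsf LR\oplus\mathrm{Poi}(\theta\ell'')$. By Lemma 8 and the symmetry of $Q''$, we have $\mathsf S\sigma=\mathrm{Sym}\,f$ on $[0,1]^J$. Put $r_k=0$ for $k=0$ and $k>J$. By (7),
$$
C_1\Omega_\varepsilon\mathsf B\pm\sigma=\sum_{k\ge0}\Big[C_1\Omega_\varepsilon\,e^{-\theta\int\ell'}\frac{\theta^k}{k!}(\ell')^{\otimes k}\pm r_k\Big]\oplus\mathrm{Poi}(\theta\ell'').
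$$
Since $\int\ell'\le1/a$, the bound (12) makes every bracketed function nonnegative for a large constant $C_1$. These functions are continuous almost everywhere.

Finally, $\ell'$ vanishes below $\eta$ and $\ell_{\eta/2}$ vanishes above $\eta$. So $\ell''-\ell_{\eta/2}$ is nonnegative, integrable and continuous almost everywhere. Expanding its Poisson law by (7) and applying Lemma 6 with $b=\eta/2$ shows that both measures lie in $\mathcal C$.

**Case $\alpha>0$.** Set $\ell''=\ell_{\eta/2}$ and $\ell'=\ell_D-\ell''$, and put $\lambda=\lambda_{\eta/2}=2^\alpha\lambda_1\eta^{-\alpha}$. Then $\ell'(x)=x^{-1-\alpha}$ on $[\eta,D]$ and $\int\ell'=\lambda-\lambda_D$. By (7),
$$
\mathsf B=\int_0^\infty\sum_{k\ge0}\frac{c^{\theta/\alpha+k-1}e^{-\lambda c}}{k!}\,[(\ell')^{\otimes k}]\oplus\mathrm{Poi}(c\ell'')\,dc. \tag{13}
$$
The measure $Q_c=\mathsf S\,\mathrm{Poi}(c\ell'')$ has Laplace transform $e^{-c\Psi(s)}$, where
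$$
\Psi(s)=\frac1J\sum_j\int_0^\eta(1-e^{-s_jx})\,\ell''(x)\,dx .
$$
Multiplication by $\Psi$ corresponds to the operator
$$
\mathsf Af(y)=\frac1J\sum_j\int_0^\eta\{f(y)-f(y-xe_j)\}\,\ell''(x)\,dx .
$$
This operator commutes with derivatives, and $\sup|\mathsf Af|\le C\eta^{1-\alpha}\max_j\sup|\partial_jf|$. It extends supports by at most $\eta$ in each positive coordinate direction. Therefore $R=(2\lambda+\mathsf A)^Mf$ is continuous, and
$$
|R(y)|\le C\lambda^M\prod_j\varepsilon_j^{-1}\,I\big(\varepsilon_j\le y_j\le(M+4)\varepsilon_j\big). \tag{14}
$$
Comparing Laplace transforms gives the resolvent identity
$$
f=\frac1{\Gamma(M)}\int_0^\infty c^{M-1}e^{-2\lambda c}\,R*Q_c\,dc .
$$
By Lemma 8, the finite signed measure
$$
\sigma=\frac1{\Gamma(M)}\int_0^\infty c^{M-1}e^{-2\lambda c}\ \mathsf LR\oplus\mathrm{Poi}(c\ell'')\,dc \tag{15}
$$
satisfies $\mathsf S\sigma=\mathrm{Sym}\,f$.

Consider a block of a partition of $[J]$, and let $z$ be the largest $\varepsilon_j$ in that block. The convolution of the corresponding factors in (14) is at most
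$$
Cz^{-1}I(z\le x\le Dz)\le Cz^\alpha\ell'(x).
$$
Every block has $z\le1$. If the partition has $J$ blocks, one of them has $z=\eta$. Hence
$$
|r_k|\le C\lambda^M\eta^{\alpha I(k=J)}(\ell')^{\otimes k},\qquad1\le k\le J .
$$
The absolute value of the $k$-point density in (15), divided by that in (13), is therefore at most
$$
C(\lambda c)^{M-k-\theta/\alpha}e^{-\lambda c}\,\lambda^{\theta/\alpha+k}\,\eta^{\alpha I(k=J)}
\le C\eta^{-\theta-\alpha\min(k,J-1)}\le C\eta^{-a}\le C\,\Omega_\varepsilon .
$$
The first inequality is uniform in $c$ because $M\ge J+\theta/\alpha$. For large $C_1$, both measures $C_1\Omega_\varepsilon\mathsf B\pm\sigma$ thus have the form in Lemma 6, with continuous nonnegative $\varphi_k$. ∎

Let $\Sigma=\{y\in\mathbb R_+^J:1/2\le\sum_jy_j\le1\}$. By Lemma 5, $0<\mathsf{SB}(\Sigma)<\infty$.

**Lemma 10.** *There is a constant $C_2$ with the following property. If $f\in\mathcal X$ is symmetric and $\delta\ge C_2\|f\|$, then some $\mu\in\mathcal C$ satisfies*
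$$
\mu\le2\delta\,\mathsf B,\qquad\mathsf S\mu=\delta\,\mathsf{SB}+f\ \text{ on }\Sigma .
$$

*Proof.* Fix a $C^\infty$ function $\psi$ supported in $[1,4]$ with $\sum_{k\in\mathbb Z}\psi(2^ky)=1$ for $y>0$. Put $f_\varepsilon(y)=f(y)\prod_j\psi(y_j/\varepsilon_j)$. Then $|f_\varepsilon|_\varepsilon\le C|f|_\varepsilon$. Since $f$ is symmetric, $f=\sum_\varepsilon\mathrm{Sym}\,f_\varepsilon$ on $(0,1]^J$, and the series converges absolutely in $L^1$.

Let $\delta_\varepsilon=C_1\Omega_\varepsilon|f_\varepsilon|_\varepsilon$. For a suitable $C_2$ we have $\sum_\varepsilon\delta_\varepsilon\le C_2\|f\|\le\delta$. Lemma 9, after rescaling, gives $\sigma_\varepsilon$ with $\mathsf S\sigma_\varepsilon=\mathrm{Sym}\,f_\varepsilon$ on $\Sigma$ and $\delta_\varepsilon\mathsf B\pm\sigma_\varepsilon\in\mathcal C$. In particular, $\sigma_\varepsilon\le\delta_\varepsilon\mathsf B$. The measure
$$
\mu=\Big(\delta-\sum_\varepsilon\delta_\varepsilon\Big)\mathsf B+\sum_\varepsilon(\delta_\varepsilon\mathsf B+\sigma_\varepsilon)
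$$
has the required properties. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

We use a localized form of the identity $\Pr[C_{1,n}=0]=\mathbb E[\rho^{K_n}]$, which appears in Pitman (2018, Proposition 10). Fix $u\in(0,1)$ and let $A_u=\{W_j\ge u\text{ for }j=2,\dots,J\}$. We first show that
$$
\Pr[W_1\le s,\ A_u]\le C_u\,s^a\qquad\text{for all }s>0. \tag{16}
$$
The left side depends only on the law of $\mathbf W$, so we may compute it under the PYP. If $\alpha=0$, then $W_1\sim\mathrm{Beta}(a,\theta-a)$ and (16) follows.

If $\alpha>0$, then $\mathbf W$ is distributed as $\mathbf Y/T$ under the change of measure proportional to $T^{-\theta}$, where $Y_1,\dots,Y_J$ are i.i.d. positive $\alpha$-stable with sum $T$. On the event in (16), $Y_j\ge uY_1/s$ for $j\ge2$. Also $Y_2\le T\le Y_2/u$, so $T^{-\theta}\le C_uY_2^{-\theta}$.

For all $x>0$ we have $\Pr[Y_2\ge x]\le Cx^{-\alpha}$. Summing over dyadic intervals and using $\theta+\alpha>0$ gives $\mathbb E[Y_2^{-\theta}I(Y_2\ge x)]\le Cx^{-\theta-\alpha}$. Conditioning on $Y_1$, we bound the left side of (16) by
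$$
C_u\,\mathbb E\big[(s/Y_1)^{\theta+\alpha+(J-2)\alpha}\big]=C_u\,s^a\,\mathbb E[Y_1^{-a}].
$$
The last expectation is finite, which proves (16). It follows that
$$
\Pr[C_{1,n}=0,\ A_u]\le\mathbb E[e^{-nW_1}I(A_u)]\le C_u\int_0^\infty ne^{-ns}s^a\,ds=C_u\Gamma(1+a)\,n^{-a}. \tag{17}
$$

Now take any $\Pi\in\mathcal E_J(\alpha,\theta)$. All the $W_j$ are almost surely positive, so there are at least $J$ masses. Write $P_{(1)}\ge P_{(2)}\ge\cdots$ for the ranked masses. Condition on the masses and on the indices selected by the sample. The $H_i$ are still i.i.d. uniform.

With conditional probability at least $J^{1-J}\rho^{K_n}$, the $J-1$ largest masses go to buckets $2,\dots,J$ in that order and every other sampled symbol avoids bucket 1. If $P_{(J-1)}\ge u$, this implies the event in (17). Therefore
$$
\mathbb E\big[\rho^{K_n}I(P_{(J-1)}\ge u)\big]\le C'_u\,n^{-a}.
$$
For $\gamma<\gamma_*$, Markov's inequality gives
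$$
\Pr[K_n\le\gamma\log n,\ P_{(J-1)}\ge u]\le C'_u\,n^{-a(1-\gamma/\gamma_*)} .
$$
This is summable along $n=2^k$. The Borel–Cantelli lemma and the monotonicity of $K_n$ show that $\liminf_nK_n/\log n\ge\gamma$ almost surely on $\{P_{(J-1)}\ge u\}$. Letting $\gamma\uparrow\gamma_*$ and $u\downarrow0$ proves the first claim.

If $\alpha=0$, then
$$
\mathbb E[\rho^{K_n}]=\mathbb E[(1-W_1)^n]=\prod_{i=0}^{n-1}\Big(1-\frac{\theta/J}{\theta+i}\Big)\le e^{-\bar k_n/J}=\rho^{\,c_J\bar k_n},
$$
and Markov's inequality gives (3). ∎

### C.2 Proof of Theorem 2

We use successive corrections, as in the usual proof of the open mapping theorem. We construct $\mu_k\in\mathcal C$ with $\mu_k\le2^{1-k}\mathsf B$, starting from $\mu_1=\mathsf B/2$.

Suppose that $\mu_k=\int\mathsf E_u\,\xi(du)$ has been constructed. Since $\xi$ is $\sigma$-finite, there is a positive measurable function $\zeta$ with $\int\zeta\,d\xi\le2^{-k-1}/C_2$. By Lemma 7, there is a least integer $m(u)\ge1$ such that
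$$
\|\mathsf{SE}_u-\mathsf{SE}_u^{(m(u))}\|\le\zeta(u).
$$
Being the first index that satisfies a measurable condition, $m(u)$ is measurable. Define
$$
\mathsf G_k=\int\mathsf E_u^{(m(u))}\,\xi(du),\qquad f_k=\int\big(\mathsf{SE}_u-\mathsf{SE}_u^{(m(u))}\big)\,\xi(du).
$$
Then $f_k\in\mathcal X$ is symmetric, $C_2\|f_k\|\le2^{-k-1}$, and $\mathsf S\mu_k=\mathsf{SG}_k+f_k$ as finite measures on $\Sigma$.

Lemma 10 with $\delta=2^{-k-1}$ gives $\mu_{k+1}\in\mathcal C$ with $\mu_{k+1}\le2^{-k}\mathsf B$ and $\mathsf S\mu_{k+1}=2^{-k-1}\mathsf{SB}+f_k$ on $\Sigma$. This completes the induction. Eliminating $f_k$,
$$
\mathsf S\mu_k+2^{-k-1}\mathsf{SB}=\mathsf{SG}_k+\mathsf S\mu_{k+1}\qquad\text{on }\Sigma .
$$
Summing over $k\le N$ gives
$$
(1-2^{-N-1})\,\mathsf{SB}=\sum_{k=1}^N\mathsf{SG}_k+\mathsf S\mu_{N+1}\qquad\text{on }\Sigma .
$$
The last term has mass at most $2^{-N}\mathsf{SB}(\Sigma)$. Hence the positive measure $\mathsf G=\sum_k\mathsf G_k$ satisfies $\mathsf{SG}=\mathsf{SB}$ on $\Sigma$.

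The coordinates of the bucket vector add up to $T$. So $\mathsf G$ and $\mathsf B$ give the same finite positive mass to $\{1/2\le T\le1\}$, and conditionally on this event they give the same law to $\mathbf Y/T$. Let $\Pi$ be the conditional law of $x/T$ under $\mathsf G$. By Lemma 5, $\Pi\in\mathcal E_J(\alpha,\theta)$.

Each component of $\mathsf G$ is the law of finitely many points together with $\{q_mp_iU_i\}_{i\ge1}$, where the $U_i$ are i.i.d. with density $g$. Mixing and conditioning preserve the null sets of $(U_i)$. The representation in the theorem follows with $V=q_m/T$. ∎

### C.3 Proof of Corollary 3

In each part we apply Theorem 2. The finitely many exceptional masses contribute a bounded amount to $K_n$.

*Part 1.* Necessity is Theorem 1. For $\gamma\ge\gamma_*$, take $p_i\propto\exp(-i/\gamma+\sqrt i)$. The ratio $t_i(p)/p_i$ is at most $\sum_{l\ge0}\exp(-l/\gamma+\sqrt l)<\infty$. Moreover,
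$$
\rho^ip_i^{-a}\propto\exp\{-ai(1/\gamma_*-1/\gamma)-a\sqrt i\},
$$
so $p$ is admissible, including when $\gamma=\gamma_*$.

Condition on $P$ and take $0<\gamma'<\gamma<\gamma''$. The probability that some symbol with mass $Vp_iU_i$ and $i\le\gamma'\log n$ is unseen at time $n$ is at most $\gamma'(\log n)\exp(-cn^{1-\gamma'/\gamma})$, for some $c>0$ depending on $P$. The probability that some symbol with $i>\gamma''\log n$ has been seen is at most $n^{1-\gamma''/\gamma+o(1)}$. Both bounds are summable along $n=2^k$. The Borel–Cantelli lemma and monotonicity give $K_n/\log n\to\gamma$.

*Part 2.* Take $p_i=c\,i^{-1/\beta}$, with $c$ the normalizing constant. For i.i.d. $U_i$, the count $N(s)=\#\{i:U_i^\beta\ge i/s\}$ has mean $s\,\mathbb E[U^\beta]+O(1)$ and variance $O(s)$. Chebyshev's inequality along $s=k^2$, the Borel–Cantelli lemma and monotonicity give $N(s)/s\to\mathbb E[U^\beta]$ almost surely. By absolute continuity, the same holds under the prior of Theorem 2. Thus
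$$
\#\{i:P_i\ge x\}\sim(cV)^\beta\,\mathbb E[U^\beta]\,x^{-\beta},
$$
and (6) gives $K_n\sim Zn^\beta$ with $Z=\Gamma(1-\beta)(cV)^\beta\mathbb E[U^\beta]$. Since $\mathfrak p_{0,n}$ is nonincreasing, (5) and the monotone density theorem give $\mathfrak p_{0,n}\sim\beta Zn^{\beta-1}$.

*Part 3.* Choose $n_1<n_2<\cdots$ such that $\delta_n\le4^{-k}$ for $n\ge n_k$, and take
$$
p_i=\frac3{\pi^2i^2}+\frac12\sum_{k\ge1}2^{-k}\,\frac{I(i\le2n_k)}{2n_k}.
$$
This probability sequence is nonincreasing and admissible. For $n_k\le n<n_{k+1}$ we have $t_{n+1}(p)\ge2^{-k-3}$, so $t_{n+1}(p)/\delta_n\to\infty$.

A sample of size $n$ contains at most $n$ symbols, and $U_i\ge1$. Hence $\mathfrak p_{0,n}\ge Vt_{n+1}(p)$. By (5), we also have $K_n\ge(1-o(1))\,n\,\mathfrak p_{0,n}$. Both claims follow. ∎

### C.4 Proof of Corollary 4

Let $\Pi_0$ be the prior from part 1 of Corollary 3 with $\gamma=\gamma_*$. Let $\Pi_1$ be the prior from part 3 with $\delta_n=1/\log(n+1)$.

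Under any prior in $\mathcal E_J(0,\theta)$, we have $C_{j,n}/n\to W_j>0$ almost surely. So (2) gives $\tilde{\mathfrak k}_n\sim\theta\log n$. Since $\theta/\gamma_*=J\log\{J/(J-1)\}$, the bound in part 1 follows from Theorem 1. It is attained under $\Pi_0$, while the ratio is $n^{-1+o(1)}$ under $\Pi_1$.

For part 2, the probability $v_n=\Pr[\hat K_n\ge\sqrt n]$ is the same under both priors. Under $\Pi_0$, $K_n=O(\log n)$ almost surely, so the error event has probability at least $v_n-o(1)$. Under $\Pi_1$, eventually $K_n\ge n/\log(n+1)$, so it has probability at least $1-v_n-o(1)$. The larger of the two is at least $1/2-o(1)$.

For the missing mass, monotonicity and (5) give $\mathfrak p_{0,n}=O(n^{-1}\log n)$ under $\Pi_0$. Under $\Pi_1$, eventually $\mathfrak p_{0,n}\ge1/\log(n+1)$. The same argument applies with the threshold $n^{-1/2}$. ∎
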